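# How Many Clients Must Train Each Parameter? A Coverage Threshold for Federated Learning with Fixed Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial layer training, each federated client trains a subset of the parameters that is chosen once and never changed. We determine, up to a logarithmic factor, when such a system can reach the full-model optimum. Let $m$ be the average number of clients that train a parameter. Suppose that the losses are smooth and strongly convex with condition number $\kappa$, and that no client trains more than half of the $d$ parameters. If $m\le c\kappa$, every method needs exponentially many queries in $d$ to halve the initial distance bound, however its masks are drawn. This holds even when all clients have the same minimizer, so that any one of them could solve the problem alone without its mask. If $m$ exceeds $\kappa$ by a logarithmic factor, fixed random masks reach accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, the rate of accelerated full-model training. We show that some logarithmic overhead is necessary, and we determine the additional coverage needed for heterogeneous data. Finally, at training ratio $r$, exact convergence is possible below $\kappa=(1+\sqrt r)/(1-\sqrt r)$ and impossible above it.

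## I. Introduction

Federated learning [1] often runs on devices that cannot train a whole model. Dabaja and El-Azouzi [2] proposed FedPLT for this situation. Each client evaluates the full model but updates only some sub-layers, assigned before training so that all parameters are covered about equally. In their experiments, clients that train 18–29% of the parameters obtain roughly the accuracy of full-model training.

This raises a basic question: when can permanently restricted clients recover the model that unrestricted clients would find? Two obstacles are evident. Every parameter must be trained by someone, and disagreement between clients can bias a parameter toward those who train it. One might expect these to be the only obstacles, since the server can query the clients as often as it likes.

We show that there is a third. Even when all clients agree on the optimum, each parameter must be trained by a number of clients proportional to the condition number. In full-model training, poor conditioning costs extra rounds. With fixed masks it also costs extra clients, and subexponentially many rounds cannot replace them.

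Our contributions are the following.

- **A lower bound for all fixed-mask methods.** With coverage $m\le c\kappa$, halving the distance to a common minimizer takes exponentially many queries (Theorem VI.1).
- **A nearly matching method.** Coverage $O(\kappa\ell)$, for a logarithmic factor $\ell$, gives the accelerated full-model rate without changing any mask (Theorem V.2). With heterogeneity $\zeta$ and strong convexity $\mu$, the threshold is $\widetilde\Theta(\kappa)+\Theta(\zeta^2/(\mu\varepsilon)^2)$ (Corollary VI.3).
- **The boundary of exact convergence.** Below $\kappa_r=(1+\sqrt r)/(1-\sqrt r)$, FedPLT itself converges linearly to a common minimizer. Above $\kappa_r$, deterministic masks guarantee no progress, and randomized masks leave a positive but doubly exponentially small error (Theorem VI.5 and Corollary VI.6).

## II. Related Work

The closest work falls into two groups.

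1. **Training with masks.** HeteroFL [3] and FedRolex [4] train reduced models, whereas FedPLT [2] masks only the gradient. Zhou et al. [5] identified coverage as a key quantity and proved convergence to a neighborhood of a stationary point. Shulgin and Richtárik [6] and Deng et al. [7] also obtain bounds with residual errors. These results concern particular update rules. The guarantee in [2] assumes that each masked gradient stays positively aligned with the direction to the optimum. That inner product vanishes whenever the iterate differs from the optimum only in frozen coordinates, so this is a hypothesis about the trajectory. We do not use it.

2. **Complexity with partial gradient information.** Tight bounds are known for compressed communication [8]. Complexity bounds are also known for stochastic and federated optimization with a common minimizer [9], [10]. In those models, further rounds bring new coordinates or new samples. Here the visible coordinates never change, but they can be evaluated exactly at any number of points.

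Several of our tools are known. The inner loop is Nesterov's method [11], whose tolerance to noise that vanishes at the optimum was studied in [9]. Random shifting and rounding as a way to reuse randomness is due to Saks and Zhou [12], and related ideas appear in replicable learning [13] and sample reuse [14]. The lower bounds use almost Euclidean subspaces of $\ell_1$ [15], a product argument in the style of [16], and the interpolation theorem of [17]. The value $\kappa_r$ reflects Kantorovich's classical bound on the angle between a vector and its image under a positive definite matrix.

To our knowledge, no earlier work gives a condition-number lower bound on coverage for individually strongly convex clients, or a fixed-mask method that nearly attains it.

## III. Background and Preliminary Analysis of Fixed Masks

### A. The Federated Objective

There are $K$ clients with positive weights $\pi_k$ summing to one. The objective is
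$$F(W)=\sum_{k=1}^K\pi_kF_k(W),\qquad W\in\mathbb R^d,\quad d\ge2,$$
with minimizer $W^*$ and minimum $F^*$. An instance is *admissible* if it satisfies the following.

- **Assumption 1 (Smoothness).** Each $\nabla F_k$ is $L$-Lipschitz.
- **Assumption 2 (Strong convexity).** Each $F_k$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
- **Assumption 3 (Initial distance).** $\|W^*\|\le R$.
- **Assumption 4 (Heterogeneity).** $\sum_k\pi_k\|\nabla F_k(W^*)\|^2\le\zeta^2$.

The case $\zeta=0$ means that all clients have the same minimizer. The symbols $c,C,C_0,C_1,\dots$ denote positive absolute constants.

### B. Formalizing Fixed-Mask Training

Client $k$ has a training ratio $r_k$, where $r_kd$ is a positive integer. The *coverage* is
$$m=\sum_{k=1}^Kr_k.$$

A *fixed-mask scheme* knows all the numerical parameters above. It first draws masks $S_k\subseteq\{1,\dots,d\}$ with $|S_k|\le r_kd$, from any joint distribution. Write $M_S$ for the projection onto the coordinates in $S$, and $M_k=M_{S_k}$. The scheme then makes adaptive queries
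$$(k,W)\longmapsto M_k\nabla F_k(W)$$
and returns a point $\widehat W$. Its computation and memory are unrestricted. It is *$\varepsilon$-accurate* if $\|\widehat W-W^*\|\le\varepsilon$ with probability at least $0.9$ on every admissible instance.

A local training step counts as one query. The model therefore includes FedPLT with any sub-layer assignment, together with client sampling, momentum, control variates and arbitrary aggregation. It excludes loss-value queries, since finite differences would let a client differentiate its frozen parameters.

### C. Two Consequences of Fixing the Masks

First, masking mixes directions of high and low curvature. A disagreement between clients in a steep direction can then conceal a weak gradient in a flat direction. Repeated queries do not average it away, because the disagreement is the same each time. This drives our lower bound.

Second, a random mask gives an unbiased gradient estimate at a point independent of that mask. After one update, the iterate is no longer independent of it. Our method is designed to restore this independence.

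## IV. Fixed-Mask Training with Rounded Restarts

Assume $\kappa\ge2$, increasing $L$ if necessary, and let $0<\varepsilon\le R/2$. Set
$$a=\kappa^{-1/2},\qquad B=\min\Big\{\frac{10R}{\varepsilon},\;100d\log_2\frac R\varepsilon\Big\},\qquad T=\big\lceil2\sqrt\kappa\log(60B^4)\big\rceil.$$
Let $R_j=RB^{-j}$, and let $J\ge0$ be the largest integer with $R_J\ge B\varepsilon/10$.

### A. Mask Assignment and Aggregation

For $0\le t<T$, put
$$\omega_t=\frac1{2T}+\frac a8\Big(1-\frac a4\Big)^{T-1-t},\qquad n_{k,t}=\lfloor\omega_tr_kd\rfloor.$$
Draw independent lists $I_{k,t}$, each consisting of $n_{k,t}$ independent uniform coordinates. The mask $S_k$ is the union of client $k$'s lists. It respects the budget because $\sum_t\omega_t\le1$. The server aggregates by
$$G_t(W)=\sum_k\pi_k\frac d{n_{k,t}}\sum_{i\in I_{k,t}}\partial_iF_k(W)\,e_i.$$

### B. One Pass

Let $\gamma_0=L$, and define $a_t\in(0,1)$ and $\gamma_{t+1}$ by
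$$La_t^2=\gamma_{t+1}=(1-a_t)\gamma_t+a_t\mu.$$
Starting from $x_0=z_0=W$, compute for $0\le t<T$
$$y_t=\frac{\gamma_{t+1}x_t+a_t\gamma_tz_t}{\gamma_{t+1}+a_t\gamma_t},\qquad x_{t+1}=y_t-\frac{G_t(y_t)}L,$$
$$z_{t+1}=\frac{(1-a_t)\gamma_tz_t+a_t\mu y_t-a_tG_t(y_t)}{\gamma_{t+1}}.$$
Define $\mathrm{Pass}(W)=x_T$. A pass takes $T$ rounds, each with one query per client.

### C. The Scheme

Let $\mathrm{Round}_j$ round to the nearest point of a cubic grid with spacing $2R_j/\sqrt d$. Each grid has its own independent, uniformly random shift.

> **Algorithm 1 (Rounded restarts).**
> 1. Draw the lists $I_{k,t}$ once, and set $W^0=0$.
> 2. For $j=1,\dots,J$, set $W^j=\mathrm{Round}_j(\mathrm{Pass}(W^{j-1}))$.
> 3. Return $\widehat W=\mathrm{Pass}(W^J)$.

A pass ends so close to $W^*$ that, with high probability, both points round to the same grid point. That grid point depends only on $W^*$ and the shift. The next pass can therefore reuse the same lists.

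## V. Convergence Analysis

Let $\bar m=\min_kr_k/\pi_k$. For equal weights and ratios, $\bar m=m$. When $\zeta=0$, the minimizer does not depend on the weights, so we may take $\pi_k=r_k/m$ and again obtain $\bar m=m$, for arbitrary ratios.

**Proposition V.1 (One-pass bound).** *Suppose $\min_kr_kd\ge2T$ and $\bar m\ge320\sqrt\kappa\,T$. For every fixed $W$,*
$$\mathbb E\|\mathrm{Pass}(W)-W^*\|^2\le B^{-4}\|W-W^*\|^2+\frac{256\,\zeta^2}{\mu^2\bar m}.$$

Rounding lets us apply this bound repeatedly. Define
$$\ell=\log\min\Big\{\frac R\varepsilon,\;d\log_2\frac R\varepsilon\Big\}.$$

**Theorem V.2 (Sufficient coverage).** *If $\min_kr_kd\ge2T$ and*
$$\bar m\ge C\Big(\kappa\ell+\frac{\zeta^2}{\mu^2\varepsilon^2}\Big),$$
*then Algorithm 1 is $\varepsilon$-accurate and uses $O(\sqrt\kappa\log(R/\varepsilon))$ rounds.*

Both statements are proved in Appendix A. The proofs also apply when equal-sized sub-layers are sampled in place of coordinates, provided each client can hold $2T$ of them.

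## VI. Limits of Fixed-Mask Training

### A. The Coverage Threshold

Our main result shows that no mask design or update rule avoids the dependence on $\kappa$.

**Theorem VI.1 (Necessary coverage).** *Let $\zeta=0$, $\kappa\ge C$, $\max_kr_k\le1/2$ and $0<\varepsilon\le R/2$. Suppose that an $\varepsilon$-accurate fixed-mask scheme makes at most $Q$ queries, where $Q\ge2$ and $\log(KQ)\le cd$. Then*
$$m\ge c\kappa\max\Big\{1,\;\frac{\log\min\{d,R/\varepsilon\}}{\log(KQ)}\Big\}.$$

The proof is in Appendix B. In each hard instance there is a single matrix $A$ with $A\preceq\nabla^2F_k(W)\preceq3A$ for all $k$ and $W$. The clients thus share their minimizer and, up to a factor of three, their curvature.

The second term shows that $\ell$ cannot simply be removed from Theorem V.2. For $Q\ge\log_2(R/\varepsilon)$, the theorem gives $m=\Omega(\kappa\ell/\log(KQ))$.

The heterogeneity term is necessary by a standard Gaussian argument, given in Appendix C.

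**Proposition VI.2.** *For equal weights and equal ratios $r\le1/2$, every $\varepsilon$-accurate scheme, with any number of queries, satisfies*
$$\varepsilon\ge\frac1{200}\min\Big\{R,\frac{\zeta}{\mu\sqrt m}\Big\}.$$

**Corollary VI.3 (Coverage threshold).** *Assume equal weights, equal ratios $r\le1/2$, $d\ge\max\{K,C\}$, $\kappa\ge C$ and $0<\varepsilon<R/200$.*

- *If $m\ge C\big(\kappa\ell+\zeta^2/(\mu\varepsilon)^2\big)$, accuracy $\varepsilon$ is attainable in $O(\sqrt\kappa\log(R/\varepsilon))$ rounds.*
- *If $m\le c\big(\kappa+\zeta^2/(\mu\varepsilon)^2\big)$, it is not attainable with $e^{cd}$ queries.*

For the first part, $d\ge K$ gives $rd\ge m\ge2T$, so Theorem V.2 applies. The second part combines the two lower bounds. When $R/\varepsilon$ is a constant, the conditions match up to a constant factor.

The obstruction would be missed by studying quadratic losses in moderate dimension.

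**Proposition VI.4.** *If all $F_k$ are quadratic, $\zeta=0$ and $m\ge\log(10d)$, then independent uniform masks and $K(d+1)$ queries recover $W^*$ exactly with probability at least $0.9$, for every $\kappa$.*

This is also proved in Appendix C.

### B. Exact Convergence

We next fix the system and ask whether unlimited communication can drive the error to zero.

**Theorem VI.5 (Boundary of exact convergence).** *Let $\zeta=0$, let all weights be equal, and let all ratios equal $r\in(0,1)$. Put $\kappa_r=(1+\sqrt r)/(1-\sqrt r)$.*

1. *Suppose $\kappa<\kappa_r$ and every coordinate lies in exactly $m$ masks. Then FedPLT with one local gradient step of size $2/(L+\mu)$ contracts the distance to $W^*$ in every round by the factor $\frac{\kappa-1}{(\kappa+1)\sqrt r}<1$.*
2. *If $\kappa\ge\kappa_r$, no scheme with deterministic masks is $\varepsilon$-accurate for any $\varepsilon<R$.*
3. *If $\kappa>\kappa_r$, no scheme is $\varepsilon$-accurate for $\varepsilon\le R\exp(-e^{C'K\log(2K)})$, where $C'$ depends only on $r$ and $\kappa$.*

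*Parts 2 and 3 allow any number of queries.*

The proof is in Appendix D. For the ratios 18% and 29% used in [2], $\kappa_r$ is about $2.5$ and $3.3$. Beyond these values, a worst-case guarantee requires a randomized assignment. Combining part 3 with Theorem V.2 gives the size of the remaining error.

**Corollary VI.6 (Doubly exponential floor).** *In the setting of Theorem VI.5, fix $r$ and $\kappa>\kappa_r$. There are $c',C'>0$ such that, for large $K$ and $K\le d\le e^{c'K}$, the infimum $\varepsilon^*$ of attainable accuracies satisfies*
$$c'K\le\log\log(R/\varepsilon^*)\le C'K\log K.$$

## VII. Conclusion

For smooth, strongly convex losses, fixed masks can replace full-model training when each parameter is trained by roughly $\kappa+\zeta^2/(\mu\varepsilon)^2$ clients. Above this threshold, the accelerated rate is available. Below it, subexponentially many queries do not suffice.

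These are worst-case statements, and they do not predict the accuracy of a particular neural network. Two logarithmic gaps remain open: the factor $\min\{\ell,\log(KQ)\}$ between Theorems V.2 and VI.1, and the factor $\log K$ in Corollary VI.6.

## Appendix A. Convergence Proof for Rounded Restarts

Steps 1–3 prove Proposition V.1, and Step 4 proves Theorem V.2. Define
$$\Phi_t=F(x_t)-F^*+\frac{\gamma_t}2\|z_t-W^*\|^2.$$
The sequence $\gamma_t$ is nonincreasing and at least $\mu$. Since $\kappa\ge2$, we have $a_0^2\le1-a_0/2$. Hence $a\le a_t\le4/5$.

**Step 1: The variance.** With a fixed starting point, $y_t$ is independent of the lists $I_{k,t}$. Let $\mathbb E_t$ denote expectation over these lists. Then $\mathbb E_tG_t(y_t)=\nabla F(y_t)$.

Since $\omega_tr_kd\ge1$, we have $n_{k,t}\ge\omega_tr_kd/2$. Therefore
$$s_t^2:=\mathbb E_t\|G_t(y_t)-\nabla F(y_t)\|^2\le\frac2{\omega_t\bar m}\sum_k\pi_k\|\nabla F_k(y_t)\|^2\le\frac{8L(F(y_t)-F^*)+4\zeta^2}{\omega_t\bar m}.$$
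The last step uses Assumption 4 and the standard inequality
$$\|\nabla F_k(y)-\nabla F_k(W^*)\|^2\le2L\big(F_k(y)-F_k(W^*)-\langle\nabla F_k(W^*),y-W^*\rangle\big).$$

Write $y_t=(1-\tau)x_t+\tau z_t$, where $\tau=a_t\gamma_t/(\gamma_t+a_t\mu)\le a_t$. Let $x'=(1-\tau)x_t+\tau W^*$. Smoothness gives
$$F(y_t)-F^*\le2(F(x')-F^*)+L\|y_t-x'\|^2\le2\Phi_t,$$
because $F(x')\le F(x_t)$ and $L\tau^2\le\gamma_t$. Using $\omega_t\ge1/(2T)$ and the assumed bound on $\bar m$,
$$\frac{s_t^2}L\le\frac a{10}\Phi_t+\frac{4\zeta^2}{L\omega_t\bar m}.\tag{1}$$

**Step 2: One iteration.** Let $g=\nabla F(y_t)$ and $u=((1-a_t)\gamma_tz_t+a_t\mu y_t)/\gamma_{t+1}$. Then
$$\mathbb E_tF(x_{t+1})\le F(y_t)-\frac{\|g\|^2}{2L}+\frac{s_t^2}{2L},$$
$$\frac{\gamma_{t+1}}2\mathbb E_t\|z_{t+1}-W^*\|^2=\frac{\gamma_{t+1}}2\|u-W^*\|^2-a_t\langle g,u-W^*\rangle+\frac{\|g\|^2+s_t^2}{2L}.$$
The definition of $y_t$ gives $a_t(u-y_t)=(1-a_t)(y_t-x_t)$. Adding the two displays and using convexity of the squared norm,
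$$\begin{aligned}\mathbb E_t\Phi_{t+1}\le{}&F(y_t)-F^*+(1-a_t)\Big[\langle g,x_t-y_t\rangle+\frac{\gamma_t}2\|z_t-W^*\|^2\Big]\\&+a_t\Big[\langle g,W^*-y_t\rangle+\frac\mu2\|y_t-W^*\|^2\Big]+\frac{s_t^2}L.\end{aligned}$$
By strong convexity, the right side is at most $(1-a_t)\Phi_t+s_t^2/L$. With (1),
$$\mathbb E\Phi_{t+1}\le f_t\,\mathbb E\Phi_t+\frac{4\zeta^2}{L\omega_t\bar m},\qquad f_t=1-a_t+\frac a{10}.\tag{2}$$

**Step 3: Unrolling.** We have both $f_t\le(1-a_t)e^{a/2}$ and $f_t\le1-a/2$.

Let $\Pi_t=\prod_{s<t}(1-a_s)$. Since $\gamma_t\ge L\Pi_t$, we have $a_t\ge\sqrt{\Pi_{t+1}}$, and so
$$\Pi_{t+1}^{-1/2}-\Pi_t^{-1/2}=\Pi_{t+1}^{-1/2}\big(1-\sqrt{1-a_t}\big)\ge\tfrac12.$$
Thus $\Pi_{t_0}\le4/\kappa$ for $t_0=\lceil\sqrt\kappa\rceil$. Use the first bound on $f_t$ before $t_0$ and the second afterwards. Since $at_0\le2$,
$$\prod_{t<T}f_t\le\frac{4e^2}\kappa e^{-aT/2}.$$
Moreover,
$$\sum_{t<T}\frac{(1-a/2)^{T-1-t}}{\omega_t}\le\frac8a\sum_{j\ge0}(1-a/4)^j=32\kappa.$$
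Finally, $\Phi_0\le L\|W-W^*\|^2$ and $\|x_T-W^*\|^2\le2\Phi_T/\mu$. Hence (2) yields
$$\mathbb E\|x_T-W^*\|^2\le60e^{-aT/2}\|W-W^*\|^2+\frac{256\zeta^2}{\mu^2\bar m}.$$
The choice of $T$ proves Proposition V.1.

**Step 4: Reusing the masks.** Since $\log B=O(\ell)$, a sufficiently large $C$ ensures that Proposition V.1 applies and that its last term is at most $\varepsilon^2/100$.

Define reference points $V^0=0$ and $V^j=\mathrm{Round}_j(W^*)$. They are independent of the lists and satisfy $\|V^j-W^*\|\le R_j$. Therefore
$$\mathbb E\|\mathrm{Pass}(V^{j-1})-W^*\|\le R_j/B+\varepsilon/10.$$

A uniformly shifted grid of spacing $h$ rounds two given points $x,x'$ differently with probability at most $\|x-x'\|_1/h$. The $j$th shift is independent of $\mathrm{Pass}(V^{j-1})$. So for $1\le j\le J$,
$$\mathbb P\big(\mathrm{Round}_j(\mathrm{Pass}(V^{j-1}))\ne V^j\big)\le\frac d{2R_j}\Big(\frac{R_j}B+\frac\varepsilon{10}\Big)\le\frac dB.$$

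If $J\ge1$, then $B^2\le10R/\varepsilon$, which forces $B=100d\log_2(R/\varepsilon)$. Also $J\le\log_2(R/\varepsilon)$. These $J$ events thus have total probability at most $0.01$. Outside them, induction gives $W^j=V^j$ for all $j\le J$.

Maximality of $J$ gives $B^{-2}R_J<\varepsilon/10$, so
$$\mathbb E\|\mathrm{Pass}(V^J)-W^*\|^2\le0.02\,\varepsilon^2.$$
By Markov's inequality, the algorithm succeeds with probability at least $0.97$. Since $B^{J+1}\le10R/\varepsilon$, it uses $(J+1)T=O(\sqrt\kappa\log(R/\varepsilon))$ rounds. ∎

## Appendix B. Proof of the Coverage Lower Bound

We construct a random instance on a block of
$$p=\lceil C_1\log(KQ)\rceil$$
coordinates and then combine independent copies. The constant $C_1$ is large, and the hypothesis $\log(KQ)\le cd$ ensures $p\le d$.

**Step 1: A subspace that no mask isolates.**

**Lemma B.1.** *There is an absolute $\alpha>0$ such that, for large $p$, some subspace $X\subset\mathbb R^p$ of dimension $n=\lceil\alpha p\rceil$ has the following property. For each $S$ with $|S|\le0.55p$, there is a linear map $h_S:\mathbb R^p\to Y:=X^\perp$ with*
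$$M_Sh_S(\theta)=M_S\theta,\qquad\|h_S(\theta)\|\le40\|M_S\theta\|.$$

*Proof.* Let $A$ be a standard Gaussian $p\times n$ matrix. For a fixed unit vector $z$, the mean of $\|Az\|_1$ exceeds $0.797p$. Gaussian concentration gives $\|Az\|_1\ge0.79p$ with probability at least $1-e^{-cp}$.

For small $\alpha$, with positive probability this holds on a whole $0.01$-net of the sphere, of size at most $201^n$, and also $\|A\|\le1.01\sqrt p$. Then $\|Az\|_1\ge0.7799p$ for every unit $z$. So $X=\operatorname{range}A$ has dimension $n$, and $\|x\|_1\ge0.77\sqrt p\,\|x\|$ on $X$.

By Cauchy–Schwarz, every $x\in X$ satisfies
$$\|M_{S^c}x\|\ge(0.77-\sqrt{0.55})\|x\|\ge\|x\|/40.$$
Writing $P_X,P_Y$ for the orthogonal projections, we get $\|P_XM_S\|^2=\|M_SP_X\|^2\le1-1/1600$. If $E$ embeds $\mathbb R^S$ in $\mathbb R^p$, this says $E^\top P_YE\succeq I/1600$. Take $h_S=P_YE(E^\top P_YE)^{-1}E^\top$. ∎

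**Step 2: The losses on one block.** Fix a radius $\varrho>0$. Let $\psi(z)=\phi(\|z\|/\varrho)$, where $\phi$ is a fixed smooth function equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The Hessian of $z\mapsto\psi(z)\langle\xi,z\rangle$ has norm at most $C_0\|\xi\|/\varrho$, with $C_0$ independent of $p$. Put
$$\sigma=\frac\varrho{6C_0},\qquad\lambda=\sqrt{\kappa/3},\qquad D=P_X+\lambda P_Y.$$

Draw $\theta$ uniformly from the ball of radius $\varrho$ in $X$. Independently draw $\xi_1,\dots,\xi_K$ from $\mathcal N(0,\sigma^2P_Y/p)$. Call the block *valid* if all $\|\xi_k\|\le3\sigma$. On a valid block, define
$$f_k(w)=\mu\|z\|^2+2\mu\,\psi(z)\langle\xi_k,z\rangle,\qquad z=D(w-\theta).$$
On an invalid block, omit the second term. In both cases,
$$\mu I\preceq\mu D^2\preceq\nabla^2f_k\preceq3\mu D^2\preceq LI,\qquad\nabla f_k(\theta)=0.$$

If the block is valid and $\|w-\theta\|>\varrho/2$, then $\psi=1$ near $z$, and
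$$\nabla f_k(w)=2\mu\,(D^2w+\lambda\xi_k-\theta).\tag{3}$$
All masked gradients outside this ball are therefore determined by the single observation
$$o=\big(M_k(\lambda\xi_k-\theta)\big)_{k\le K},$$
where the masks are restricted to the block.

**Step 3: What the observation reveals.** Call the block *regular* if every mask contains at most $0.55p$ of its coordinates and these counts sum to at most $10mp$. Fix such masks.

Consider any measurable rule that chooses $Q+1$ points from $o$. Let $\mathcal E$ be the event that one of them is within $\varrho/2$ of $\theta$.

Compare the true law $\mathbb P$ with the law $\mathbb P'$ under which
$$\xi_k=\xi_k'+h_{S_k}(\theta)/\lambda,$$
where the $\xi_k'$ have the original Gaussian law and are independent of $\theta$. Under $\mathbb P'$, the observation equals $(\lambda M_k\xi_k')_k$, so it is independent of $\theta$. Comparing volumes in $X$,
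$$\mathbb P'(\mathcal E)\le(Q+1)2^{-n}\le2^{-n/2}.$$

Gaussian concentration gives $\|\xi_k'\|\le2\sigma$ except with probability $e^{-p/2}$. For $\kappa\ge C$, each shift has norm at most $40\varrho/\lambda\le\sigma$. Under either law, the block is thus invalid with probability at most $Ke^{-p/2}\le1/8$.

Given $\theta$, the two laws differ by a Gaussian shift. Since $\mathbb E\|M_S\theta\|^2\le\varrho^2|S|/n$, their relative entropy in either direction is
$$\frac p{2\sigma^2\lambda^2}\sum_k\mathbb E\|h_{S_k}(\theta)\|^2\le\frac{800p}{\sigma^2\lambda^2}\cdot\frac{10mp\,\varrho^2}n\le\Delta:=\frac{C_2mp}\kappa.$$

For any event $\mathcal A$, data processing gives
$$\mathbb P_1(\mathcal A)\log\frac1{\mathbb P_2(\mathcal A)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log2.$$
First apply this to "valid and not $\mathcal E$", which has $\mathbb P'$-probability at least $1/2$. We obtain
$$\mathbb P(\text{invalid or }\mathcal E)\le1-\tfrac14e^{-2\Delta}.\tag{4}$$
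Next apply it to $\mathcal E$ in the other direction. This gives $\mathbb P(\mathcal E)\le2(\Delta+\log2)/(n\log2)$. Since $n\ge\max\{\alpha p,16\}$, there is an absolute $c_1>0$ such that
$$\mathbb P(\text{invalid or }\mathcal E)\le\tfrac38\qquad\text{whenever }m\le c_1\kappa.\tag{5}$$

Let $v(o)$ be the supremum, over all choices of $Q+1$ points, of $\mathbb P(\text{invalid or }\mathcal E\mid o)$. The conditional law of $\theta$ has a density on $X$, so rational points suffice and nearly optimal choices can be made measurably. Hence (4) and (5) also bound $\mathbb Ev(o)$.

**Step 4: Independent blocks.** Let $1\le N\le d/p$ and $\varrho=R/\sqrt N$. Choose $N$ disjoint blocks of size $p$ uniformly at random. Define $F_k$ as the sum of independent copies of $f_k$ on these blocks, plus $\frac\mu2\|\cdot\|^2$ on the remaining coordinates. This instance is always admissible with $\zeta=0$.

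By the inequalities of Markov and Hoeffding, a given block is irregular with probability at most $1/10+Ke^{-p/200}\le1/8$. So with probability at least $3/4$, at least half of the blocks are regular.

Condition on the blocks, the masks and the scheme's random seed. Treat the output as query number $Q+1$. Give the scheme all observations $o_b$, one for each block $b$, and also reveal the parameters $(\theta_b,(\xi_{k,b})_k)$ of a block:

- at step $0$, if the block is invalid;
- at step $t$, if query $t$, restricted to the block, is within $\varrho/2$ of $\theta_b$.

Call a block *found* once its parameters are revealed. By (3), this information determines every oracle answer. We claim that
$$\mathbb P(\text{all blocks are found})\le\prod_b\mathbb Ev_b(o_b).\tag{6}$$

Given the history, the parameters of the unfound blocks are independent. Indeed, for each such block, the history specifies only its observation, its validity, and some balls that $\theta_b$ avoids.

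Set $v_b^t=1$ if block $b$ is found by step $t$. Otherwise, let $v_b^t$ be the supremum of the conditional probability that $\theta_b$ lies in a union of $Q+1-t$ balls of radius $\varrho/2$.

Given the history at step $t$, the next query is determined and the variables $v_b^{t+1}$ are independent. Each has conditional mean at most $v_b^t$, since the next ball together with any $Q-t$ further balls is a candidate in that supremum. Thus $\prod_bv_b^t$ is a supermartingale. Its final value is the indicator that all blocks are found. Its initial factors are independent and satisfy $\mathbb E[v_b^0\mid o_b]=v_b(o_b)$. This proves (6).

**Step 5: Conclusion.** If $\varepsilon\le\varrho/2$, a successful output finds every block.

First take $N=1$. If $m\le c_1\kappa$, then (5) bounds the success probability by $1/4+3/8<0.9$. Hence $m>c_1\kappa$.

Next take $N=\min\{\lfloor d/p\rfloor,\lfloor R^2/(4\varepsilon^2)\rfloor\}$. By (4) and (6),
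$$0.9\le\tfrac14+\exp(-Ne^{-2\Delta}/8),$$
so $\Delta\ge\frac12\log(N/4)$.

Let $\ell_0=\log\min\{d,R/\varepsilon\}$. Then $N\ge e^{\ell_0}/(8p)$. If $\ell_0\ge p$, it follows that $\log(N/4)\ge\ell_0/2$, and therefore $m\ge\kappa\ell_0/(4C_2p)$. If $\ell_0<p$, the bound $m>c_1\kappa$ already gives the theorem. ∎

## Appendix C. Heterogeneous and Quadratic Losses

**Proof of Proposition VI.2.** Assume $\zeta>0$, and let $\tau=\frac1{10}\min\{R,\zeta/(\mu\sqrt m)\}$. Draw independent $\theta\sim\mathcal N(0,\tau^2I/d)$ and $\xi_k\sim\mathcal N(0,m\tau^2I/d)$. Set
$$F_k(W)=\frac\mu2\|W-\theta-\xi_k\|^2.$$
We have $\mathbb E\|W^*\|^2\le0.015R^2$, and the left side of Assumption 4 has mean at most $0.01\zeta^2$. The instance is therefore admissible with probability at least $0.975$.

Queries reveal at most the vectors $M_k(\theta+\xi_k)$. Given these, the coordinates of $W^*$ are independent Gaussians.

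At least $d/3$ coordinates lie in at most $3m/2\le3K/4$ masks. For such a coordinate $i$, the conditional variance of $\theta_i$ is at least $2\tau^2/(5d)$. The unobserved clients carry at least a quarter of the total weight, so the conditional variance of $W_i^*$ is at least $\tau^2/(40d)$.

The squared error of any estimator thus stochastically dominates $\frac{\tau^2}{40d}\chi^2_{\lceil d/3\rceil}$. The median of $\chi_j^2$ is at least $0.45j$, so the error exceeds $\tau/20$ with probability at least $1/2$. An $\varepsilon$-accurate scheme succeeds with probability at least $0.9\cdot0.975$. Hence $\varepsilon\ge\tau/20$. ∎

**Proof of Proposition VI.4.** Let $H_k$ be the Hessian of $F_k$. With $d+1$ queries, we learn the affine map $W\mapsto M_kH_k(W-W^*)$. Put $V_0=\mathbb R^d$ and $V_k=V_{k-1}\cap\ker(M_kH_k)$.

Since $H_k$ is invertible, some $\dim V_{k-1}$ of its rows are linearly independent on $V_{k-1}$. Each belongs to the independent mask $S_k$ with probability $r_k$. Therefore
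$$\mathbb E\dim V_K\le d\prod_k(1-r_k)\le de^{-m}\le0.1.$$
When $V_K=\{0\}$, the learned maps have $W^*$ as their only common zero. ∎

## Appendix D. Proof of the Boundary of Exact Convergence

**Step 1: Contraction below the boundary.** Let $q=(\kappa-1)/(\kappa+1)$. The map $T_k(W)=W-\frac2{L+\mu}\nabla F_k(W)$ is $q$-Lipschitz and fixes $W^*$. The FedPLT update is $W^+=\frac1m\sum_kM_kT_k(W)$. Jensen's inequality in each coordinate gives
$$\|W^+-W^*\|^2\le\frac1m\sum_k\|M_k(T_k(W)-W^*)\|^2\le\frac{q^2}r\|W-W^*\|^2.$$
Since $q<\sqrt r$ is equivalent to $\kappa<\kappa_r$, part 1 follows.

**Step 2: Prescribing gradients along a line.** We use the following theorem [17, Theorem 4]. For $\mu<L$, finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if, for all $i,j$,
$$f_i-f_j-\langle g_j,\Delta x\rangle\ge\frac{\|\Delta g\|^2+L\mu\|\Delta x\|^2-2\mu\langle\Delta g,\Delta x\rangle}{2(L-\mu)},\tag{7}$$
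where $\Delta x=x_i-x_j$ and $\Delta g=g_i-g_j$.

Set $h=2L\mu/(L+\mu)$ and $\Lambda=(\kappa-1)/(2\sqrt\kappa)$. Note that $\kappa\ge\kappa_r$ is equivalent to $\Lambda^2\ge r/(1-r)$, and likewise for strict inequality.

**Lemma D.1.** *Let $v$ be a unit vector, let $\mathcal T\subset\mathbb R$ be finite, and let $u:\mathcal T\to v^\perp$ be $\Lambda$-Lipschitz. Then some $L$-smooth, $\mu$-strongly convex $\Psi$ satisfies $\nabla\Psi(tv)=h(tv+u(t))$ for all $t\in\mathcal T$.*

*Proof.* Prescribe the values $\Psi(tv)=ht^2/2$. For two points $t,t'$, the left side of (7) is $h(t-t')^2/2$, and $\langle\Delta g,\Delta x\rangle=h(t-t')^2$. So (7) follows from the identity $h^2(1+\Lambda^2)+L\mu=(L+\mu)h$. ∎

For a set $I$ of $n$ coordinates, let $v=\mathbf 1_I/\sqrt n$. For a proper subset $S\subset I$, define
$$g_S=\frac{v-M_Sv}{1-|S|/n}.$$
This vector is supported on $I\setminus S$, and
$$g_S-v\perp v,\qquad\|g_S-v\|^2=\frac{|S|}{n-|S|}.\tag{8}$$

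**Step 3: Deterministic masks.** Take $I=\{1,\dots,d\}$. Apply Lemma D.1 with $\mathcal T=\{\pm R\}$ and $u_k(t)=t(g_{S_k}-v)$ to obtain $\Psi_k$. The losses
$$F_k^\pm(W)=\Psi_k(W)\mp hR\langle g_{S_k},W\rangle$$
have common minimizer $\pm Rv$. Their masked gradients agree everywhere, because $M_kg_{S_k}=0$. The output therefore has the same law on two instances whose minimizers are $2R$ apart. This proves part 2.

**Step 4: Randomized masks.** We place one such ambiguity at a separate scale for each possible assignment.

Choose $r'\in(r,1)$ and $\delta\in(0,1/3]$, depending only on $r$ and $\kappa$, such that
$$\sqrt{r'/(1-r')}\le(1-2\delta)\Lambda.$$
Let
$$n=\min\Big\{d,\Big\lceil\frac{\log(10K)}{2(r'-r)^2}\Big\rceil\Big\}.$$
Apply Hoeffding's inequality to a uniformly random set of $n$ coordinates and average. This gives a fixed set $I$ of size $n$ such that, with probability at least $0.9$ over the masks, $|S_k\cap I|\le r'n$ for every $k$.

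List all tuples $(S_1^j,\dots,S_K^j)$ of subsets of $I$ of size at most $r'n$, for $j=1,\dots,N$. Here $N\le2^{Kn}$. For $b\in\{\pm1\}^N$, put
$$t_b=\frac R2\sum_{j=1}^Nb_j\delta^{j-1},\qquad u_k(t_b)=\frac R2\sum_{j=1}^Nb_j\delta^{j-1}(g_{S_k^j}-v).$$
Then $|t_b|\le R$. If $b$ and $b'$ first differ at index $j$, summing the geometric tails and using (8) gives
$$|t_b-t_{b'}|\ge R\delta^{j-1}\frac{1-2\delta}{1-\delta},\qquad\|u_k(t_b)-u_k(t_{b'})\|\le\frac{R\delta^{j-1}}{1-\delta}\sqrt{\frac{r'}{1-r'}}.$$
So $u_k$ is $\Lambda$-Lipschitz, and Lemma D.1 supplies a function $\Psi_k$. The losses
$$F_k^b(W)=\Psi_k(W)-\frac{hR}2\sum_{j=1}^Nb_j\delta^{j-1}\langle g_{S_k^j},W\rangle$$
form an admissible instance with common minimizer $t_bv$.

Draw $b$ uniformly. If the masks restrict to tuple $j$ on $I$, flipping $b_j$ changes no masked gradient anywhere, but moves the minimizer by $R\delta^{j-1}$. The error is therefore at least $R\delta^{N-1}/2$ with probability at least $0.9/2$, and the same holds for some fixed $b$. Since $N\le2^{Kn}$ and $n=O_{r,\kappa}(\log(2K))$, part 3 follows. ∎
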